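# SHARP GROWTH CONDITIONS FOR TAYLOR MAPPINGS IN AN ELLIPTIC PROBLEM OF OPTIMAL CONTROL IN ORLICZ–SOBOLEV SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the functional $G(f)=\int_\Omega v(x,u,f)\,dx$ on $W_0^1L_M^*(\Omega)$, where $u$ solves a linear elliptic Dirichlet problem with smooth coefficients and right-hand side $f$. Lahrech and Addou proved that $G$ is a Taylor mapping of orders 1 and 2 when $M(t)\ge t^p$ for large $t$, $p>n$, and $v$ and its derivatives grow at most like $M(u)+M(f)$.

We treat every order $k$, the topology of every Orlicz norm $\|\cdot\|_N$, and every N-function with $M(t)/t^{nk/(n+k)}\to\infty$. This last restriction is shown to be unavoidable. Under local bounds on the derivatives, an explicit growth condition on $v$ alone gives the Taylor property at bounded controls. For $N=M$, the corresponding condition on the $k$-th derivatives gives it at all controls. The condition on $v$ is also necessary for integrands depending only on $f$ and, when $N=M$, for nondecreasing functions of $|u|$. In the setting of Lahrech and Addou, no growth condition in $u$ is needed, and for $M(t)=|t|^p$ the exact growth in $f$ is $|f|^{p(1+k/n)}$.

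We end with sufficient conditions for a bounded control to be a strict local minimum in an Orlicz norm.

*AMS Subject Classification:* 49K27, 49K20, 46E30

## 1. Preliminaries

**1.1. Orlicz and Orlicz–Sobolev spaces.** Let $\Omega\subset\mathbf R^n$, $n\ge1$, be a bounded smooth domain. After a translation and a dilation, $0\in\Omega$ and $|\Omega|=1$. We write $B_\sigma$ for the ball of radius $\sigma$ about $0$.

Throughout, $M$ and $N$ are N-functions and $k\ge1$ is an integer. No $\Delta_2$ condition is assumed. The symbol $\|\cdot\|_M$ stands for the Luxemburg norm, which is equivalent to the Orlicz norm [8]. For $d\ge1$ we have $M(dt)\ge dM(t)$ and $M^{-1}(ds)\le dM^{-1}(s)$. Put
$$X=W_0^1L_M^*(\Omega)=\{h\in W^{1,1}_0(\Omega):|\nabla h|\in L_M^*(\Omega)\},\qquad \|h\|=\|\nabla h\|_M .$$
This norm is equivalent to the usual one.

Let $h^*$ be the decreasing rearrangement of $|h|$. By the Pólya–Szegő principle (see [5]), for each $h\in X$ there is $g\ge0$ such that
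$$h^*(m)=\int_m^1s^{1/n-1}g(s)\,ds\quad(0<m\le1),\qquad \|g\|_M\le\|h\|. \tag{1.1}$$
Symmetrization and the Poincaré inequality in a ball also give
$$\|h\|_M\le C\,|\{h\ne0\}|^{1/n}\|h\|. \tag{1.2}$$

**1.2. The state equation and the optimization problem.** Let $A$ be a uniformly elliptic operator of second order, with real coefficients in $C^\infty(\overline\Omega)$ and with the sign of $-\Delta$. We assume that the problem
$$Au=f,\qquad u|_{\partial\Omega}=0$$
is uniquely solvable. We write $u=Rf=\int_\Omega\mathcal G(\cdot,x')f(x')\,dx'$, where $\mathcal G$ is the Green function. Set
$$\gamma(s)=s^{2/n-1}\ \ (n\ge3),\qquad \gamma(s)=\log(1+1/s)\ \ (n=2),\qquad \gamma(s)=(1+s)^{-1}\ \ (n=1).$$
We use the classical estimates [9, 13]
$$|\mathcal G(x,x')|\le C\gamma(|x-x'|^n)\ \text{ in }\Omega\times\Omega,\qquad \mathcal G(x,x')\ge c\gamma(|x-x'|^n)\ \text{ in }B_{4\sigma_0}\times B_{4\sigma_0}. \tag{1.3}$$
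The second holds for $n\ge2$ and some small $\sigma_0\in(0,1)$. By the first, $R$ is bounded in $L^q(\Omega)$ for $1\le q\le\infty$, and O'Neil's inequality [14] gives
$$(Rh)^*(m)\le C\int_0^1\gamma(\max\{s,m\})\,h^*(s)\,ds. \tag{1.4}$$

Given $F\subset W_0^{1,2}(\Omega)$ and functionals $J_i(f)=\int_\Omega v_i(x,Rf,f)\,dx+c_i\|f\|^2_{W^{1,2}}$, the control problem is
$$J_0(f)\to\min,\quad f\in F,\quad J_i(f)\le0\ \ (1\le i\le s_1),\quad J_i(f)=0\ \ (s_1<i\le s_1+s_2). \tag{1.5}$$
Either group of constraints may be absent.

**1.3. Taylor mappings and earlier results.** The following notion is due to Sukhinin [15]. Let $G$ be a functional that is finite at $f\in X$. It is a *$(\tau_N,\|\cdot\|)$-Taylor mapping of order $k$ at $f$* if there are symmetric $j$-linear forms $G^{(j)}(f)$ on $X$ for which
$$r(h)=G(f+h)-G(f)-\sum_{j=1}^k\frac1{j!}G^{(j)}(f)(h,\dots,h)$$
has the following property. For every $\varepsilon>0$ there is $\delta>0$ such that $r(h)$ is defined and
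$$|r(h)|\le\varepsilon\|h\|^k\qquad\text{whenever }h\in X,\ \|h\|_N\le\delta .$$
If we require only $r(h)\ge-\varepsilon\|h\|^k$, allowing the value $+\infty$, then $G$ is *lower semi-Taylor*. Both properties pass to subsets of $X$. Note that $\|h\|$ need not be small. When $M,N,k$ are fixed we simply say "Taylor at $f$".

Our starting point is Theorem 2.1 of Lahrech and Addou [10]. It gives the Taylor property for $k=1,2$ and $N=M$, provided $M(t)\ge t^p$ for large $t$ with $p>n$, and $v$ and its first two derivatives are bounded by $a(M(u)+M(f))+b(x)$ with $b\in L^1$. The same authors treat the Laplacian in [1], and $W^{1,2}_0$ with an $L^p$ topology in [11].

For variational integrals without a state equation, the link between power growth and $L^q$-local minimality was studied by Taheri [16, 17]. For powers, the estimate behind such results is the Gagliardo–Nirenberg inequality. The Orlicz versions of that inequality in [7, 12] bound an intermediate derivative. The estimate needed here is of a different kind and is proved in Lemma 1.2.

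**1.4. The growth functions.** For $m>0$ put
$$\kappa(m)=\sup\Big\{\int_0^1\gamma(\max\{s,m\})g(s)\,ds:\ g\ge0,\ \int_0^1N(g)\,ds\le1\Big\}.$$
Such functions $g$ satisfy $\int g\le N^{-1}(1)$. Hence $\kappa$ is finite, continuous and nonincreasing, and it tends to $0$ at infinity. By (1.4), and by testing with $g=N^{-1}(s)\mathbf 1_{(0,1/s)}$,
$$(Rh)^*(m)\le C\kappa(m)\|h\|_N,\qquad \kappa(1/s)\ge c\,s^{-2/n}N^{-1}(s)\quad(s\ge1). \tag{1.6}$$

We speak of the *bounded case* if $\kappa$ is bounded. Then $\|Rh\|_\infty\le C\|h\|_N$. This happens if $n=1$, or if $N(t)\ge t^q$ for large $t$ with $q>\max\{1,n/2\}$.

In the *unbounded case* we set
$$\widehat N(t)=\min\{s>0:\kappa(1/s)\ge t\}\quad(t>0),\qquad \widehat N(0)=0,$$
so that $\kappa(1/\widehat N(t))=t$. This is a form of the Sobolev conjugate of order two; compare Cianchi [5, 6]. For $d\ge1$ we have $\kappa(dm)\ge\kappa(m)/d$, and $\kappa(dm)\ge d^{2/n-1}\kappa(m)$ if $n\ge3$. Therefore
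$$\widehat N(dt)\ge d\,\widehat N(t),\qquad \widehat N(dt)\ge d^{\,n/(n-2)}\widehat N(t)\ \text{ if }n\ge3. \tag{1.7}$$

For $l=1,3$ define
$$\psi_l(s)=\frac{s^{1+lk/n}}{M^{-1}(s)^k},\qquad \omega_l(s)=\inf_{s'\ge s}\psi_l(s').$$
The growth functions for the control and for the state are
$$V(t)=\omega_1(N(t)),\qquad U(t)=\omega_3(\widehat N(t))\qquad(t>1), \tag{1.8}$$
with $U=V=0$ on $[0,1]$. In the bounded case we put $U\equiv0$ and $\widehat N\equiv0$. Finally,
$$\Phi(t)=t^kV(t),\qquad\Psi(t)=t^kU(t).$$
The functions $U,V,\Phi,\Psi$ are finite and nondecreasing.

The first lemma uses Maz'ya's method of cutting a function at dyadic levels (see [2]).

**Lemma 1.1.** *Let $l\in\{1,3\}$, $0\le g\in L^*_M(0,1)$ and $Z(m)=\int_m^1s^{l/n-1}g(s)\,ds$. Let $P$ be positive and nondecreasing on $(0,\infty)$, and suppose that $\sum_{j\ge0}P(2^j)\,|\{Z>2^j\}|\le K$. Then*
$$\int_{\{Z>2\}}Z^k\,\omega_l(P(Z/4))\,dm\le C(n,k)\,(1+K)^{1+lk/n}\|g\|_M^k .$$

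*Proof.* Let $\lambda=\|g\|_M>0$ and $m_j=|\{Z>2^j\}|$. For those $j\ge1$ with $m_j>0$, put
$$e_j=\int_{m_j}^{m_{j-1}}M(g/\lambda)\,ds+m_{j-1}P(2^{j-1}),\qquad w_j=\omega_l(P(2^{j-1})).$$
Then $\sum e_j\le1+K$.

Split $(m_j,m_{j-1})$ into the intervals $I_a=(a,2a)\cap(m_j,m_{j-1})$, where $a=2^im_j<m_{j-1}$ and $i\ge0$. Jensen's inequality gives $\int_{I_a}g\le\lambda aM^{-1}(e_j/a)$. Since $e_j/a\ge P(2^{j-1})$, we have $w_j\le\psi_l(e_j/a)$. Thus
$$w_j^{1/k}\int_{I_a}s^{l/n-1}g\,ds\le C\lambda a^{l/n}(e_j/a)^{1/k+l/n}=C\lambda\, e_j^{1/k+l/n}a^{-1/k}.$$
We sum over $i$ and use $Z(m_j)-Z(m_{j-1})=2^{j-1}$. This gives
$$m_j2^{jk}w_j\le C\lambda^ke_j^{1+lk/n}.$$
On $\{2^j<Z\le2^{j+1}\}$ the integrand in the statement is at most $2^{(j+1)k}w_j$. Summation over $j$ finishes the proof. ∎

**Lemma 1.2.** *For any $M,N,k$ there are $\delta_0,C>0$ such that*
$$\int_\Omega\big[\Phi(|h|)+\Psi(|Rh|)\big]dx\le C\|h\|^k\qquad\text{for all }h\in X\text{ with }\|h\|_N\le\delta_0 . \tag{1.9}$$

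*Proof. Step 1: the control.* Let $\|h\|_N\le1$ and take $g$ from (1.1). Since $N(2t)\ge2N(t)$,
$$\sum_{j\ge0}N(2^j)\,|\{h^*>2^j\}|\le2\int_0^1N(h^*)\,ds\le2 .$$
Lemma 1.1 with $l=1$ and $P=N$ gives $\int\Phi(|h|/4)\le C\|h\|^k$. Replacing $h$ by $4h$ settles the first term of (1.9). For the second term only the unbounded case has to be considered, so $n\ge2$.

*Step 2: an auxiliary function for $n\ge3$.* Keep $\|h\|_N\le1$ and put
$$Y(m)=\int_m^1s^{2/n-1}h^*(s)\,ds,\qquad Z(m)=\int_m^1s^{3/n-1}g(s)\,ds=m^{2/n}h^*(m)+\tfrac2nY(m).$$
The last equality is an integration by parts. As $Y(m/2)\ge\frac12m^{2/n}h^*(m)$, we have $Z(m)\le3Y(m/2)$.

We need a discrete form of a Hardy-type inequality of Cianchi [6], and we include its proof. Let $p_j=|\{Y>2^j\}|$. Since $\int_0^1Y\le\int_0^1h^*\le N^{-1}(1)$, we have $\sum_{j\ge-3}p_j\le C$. For $j\ge-2$ with $p_j>0$, put
$$a_j=\max\Big\{p_{j-1},\int_{p_j}^{p_{j-1}}N(h^*)\,ds\Big\}\in(0,1].$$
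Then $\sum a_j\le C$. The function equal to $h^*(a_js)$ on $(p_j/a_j,\,p_{j-1}/a_j)$ and to $0$ elsewhere is a competitor in the definition of $\kappa$. Hence
$$\kappa(p_j/a_j)\ge a_j^{-2/n}\big(Y(p_j)-Y(p_{j-1})\big)\ge2^{j-1},$$
that is, $p_j\widehat N(2^{j-1})\le a_j$.

Because $|\{Z>2^j\}|\le2p_{j-2}$, Lemma 1.1 applies with $l=3$, $P(t)=\widehat N(t/8)$ and $K$ independent of $h$. We obtain
$$\int_0^1\Psi(Z/32)\,dm\le C\|h\|^k. \tag{1.10}$$

*Step 3: the state for $n\ge3$.* By (1.4), $(Rh)^*(m)\le C\big(Y(m)+m^{2/n-1}\int_0^mh^*\big)$. Split $(0,m)$ dyadically and use $h^*(s)\le s^{-2/n}Z(s)$. This gives
$$(Rh)^*(m)\le C\sum_{i\ge0}2^{-i(n-2)/n}Z(2^{-i}m).$$
Let $\nu=(n-2)/(n+\frac12)$, which is less than $(n-2)/n$. There is then a constant $C_1$ such that, for each $m$,
$$(Rh)^*(m)\le C_12^{-i\nu}Z(2^{-i}m)\quad\text{for at least one }i\ge0. \tag{1.11}$$

For $d\ge1$ the concavity of $M^{-1}$ gives $\omega_3(ds)\ge d^{\,1+3k/n-k}\omega_3(s)$. Together with (1.7), this yields
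$$\Psi(dt)\ge d^{\,\beta}\Psi(t),\qquad \beta=k+\frac n{n-2}\Big(1+\frac{3k}n-k\Big)=\frac{n+k}{n-2}.$$
Since $\nu\beta>1$, it follows from (1.11) and (1.10) that
$$\int_\Omega\Psi\Big(\frac{|Rh|}{32C_1}\Big)dx\le\sum_{i\ge0}2^{-i\nu\beta}\int_0^1\Psi\Big(\frac{Z(2^{-i}m)}{32}\Big)dm\le C\sum_{i\ge0}2^{i(1-\nu\beta)}\|h\|^k\le C\|h\|^k .$$
It remains to replace $h$ by $32C_1h$.

*Step 4: the state for $n=2$.* Put $q=1+3k/2$. For $t>1$ we have $U(t)\le\psi_3(\widehat N(t))\le C\widehat N(t)^q$. From $\gamma(m)\le2q\,\gamma(m^{1/(2q)})$ we get $\kappa(m)\le2q\,\kappa(m^{1/(2q)})$.

If $\|h\|_N$ is small enough, (1.6) therefore gives $(Rh)^*(m)\le\kappa(m^{1/(2q)})$. Hence $U((Rh)^*(m))\le Cm^{-1/2}$, and $\int_\Omega U(|Rh|)\le C$. Moreover, in the plane,
$$\|Rh\|_\infty\le C\|h\|_{L^2}\le C\|\nabla h\|_{L^1}\le C\|h\|.$$
These two bounds prove (1.9). ∎

Put $\Lambda_L(h)=|Rh|^kU(L|Rh|)+|h|^kV(L|h|)$. Applying (1.9) to $Lh$, we find
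$$\int_\Omega\Lambda_L(h)\,dx\le C\|h\|^k\quad\text{if }\|h\|_N\le\delta_0/L,\quad\text{with }C\text{ independent of }L. \tag{1.12}$$

For $\xi=(\eta,\zeta)\in\mathbf R^2$ write $|\xi|=|\eta|+|\zeta|$, and put $\xi_h=(Rh,h)$. A function $b\in L^1(\Omega)$ with $b\ge1$ is an *admissible weight* if the family $\{b|\xi_h|^k:\|h\|\le1\}$ is uniformly integrable. Sums of admissible weights are admissible. We shall use the condition
$$\lim_{t\to\infty}M(t)\,t^{-nk/(n+k)}=\infty,\quad\text{equivalently}\quad\lim_{s\to\infty}\psi_1(s)=\infty. \tag{H}$$
For $k=1$ it holds for every N-function.

**Lemma 1.3.** *Under* (H), *constants $b\ge1$ are admissible. If $1\le q<\infty$ and $X\hookrightarrow L^{kq'}(\Omega)$, where $q'$ is the conjugate exponent, then every $b\ge1$ in $L^q(\Omega)$ is admissible.*

*Proof.* Use Lemma 1.2 with $N=M$. Under (H) we have $V(t)\to\infty$. Also, either $U(t)\to\infty$ or $R$ maps $X$ boundedly into $L^\infty$. The first assertion now follows from the criterion of de la Vallée Poussin. The second follows from Hölder's inequality, which gives $\int_Eb|\xi_h|^k\le C\|b\|_{L^q(E)}\|h\|^k$. ∎

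## 2. Sharp conditions for the Taylor property and sufficient conditions of local minimum

Let $G(f)=\int_\Omega v(x,Rf,f)\,dx$. We write $D^jv$ for the derivatives of $v(x,y,z)$ with respect to $(y,z)$, and consider three conditions.

**(D)** The function $v$ is measurable in $x$ and, for almost all $x$, is $k$ times differentiable on $\mathbf R^2$. For each $T>0$ some admissible weight bounds $|D^jv|$, $0\le j\le k$, on $|y|+|z|\le T$.

**(G)** For every $\varepsilon>0$ there are $L\ge1$ and an admissible $b$ such that
$$|v(x,y,z)|\le b(x)(1+|y|+|z|)^k+\varepsilon\big[|y|^kU(L|y|)+|z|^kV(L|z|)\big].$$

**(G′)** For every $\varepsilon>0$ there are $L\ge1$ and an admissible $b$ such that, for all $\xi=(\eta,\zeta)$,
$$|D^kv(x,y,z)\xi^k|\le b(x)|\xi|^k+\varepsilon\big[|\eta|^kU(L|y|)+|\zeta|^kV(L|z|)\big].$$

*In the bounded case, each growth condition of this section is required only on the strips $|y|\le T$, with weights and constants depending arbitrarily on $T$.* The growth in the state is then unrestricted.

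**Theorem 2.1.** *Assume* (H) *and* (D).

(a) *If* (G) *holds, then $G$ is a $(\tau_N,\|\cdot\|)$-Taylor mapping of order $k$ at every $f\in X\cap L^\infty(\Omega)$. If* (G) *holds with the negative part $v^-$ in place of $|v|$, then $G$ is lower semi-Taylor at these points.*

(b) *If $N=M$ and* (G′) *holds, then $G$ is a $(\tau_M,\|\cdot\|)$-Taylor mapping of order $k$ at every $f\in X$.*

*In all cases the forms are bounded on $X$ and are given by*
$$G^{(j)}(f)(h_1,\dots,h_j)=\int_\Omega D^jv(x,Rf,f)(\xi_{h_1},\dots,\xi_{h_j})\,dx. \tag{2.1}$$

*Proof.* Let $u=Rf$. Write
$$v(x,u(x)+\eta,f(x)+\zeta)=\Pi_x(\xi)+\rho(x,\xi),$$
where $\Pi_x$ is the Taylor polynomial of degree $k$. We claim that for each $\varepsilon\in(0,1]$ there are $\delta>0$ and an admissible $b$ such that, whenever $\|h\|_N\le\delta$,
$$|\rho(x,\xi_h)|\le b|\xi_h|^k+\varepsilon S_h,\qquad S_h\ge0,\qquad\int_\Omega S_h\,dx\le C_0\|h\|^k, \tag{2.2}$$
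with $C_0$ independent of $\varepsilon$. In the bounded case $u$ is bounded and $|Rh|\le1$ for small $\delta$, so only one strip is involved.

*Step 1: proof of (2.2) in case* (a). Let $T=1+\|u\|_\infty+\|f\|_\infty$. By (D) there is an admissible $b$ with $|\rho|\le b|\xi|^k$ for $|\xi|\le1$ and $|\Pi_x(\xi)|\le b|\xi|^k$ for $|\xi|>1$. For $|\xi|>1$ we estimate $v$ by (G), using
$$|f+\zeta|^kV(L|f+\zeta|)\le(2T)^kV(2LT)+2^k|\zeta|^kV(2L|\zeta|)$$
and the same inequality for $u,\eta,U$. The constant terms are absorbed into $b|\xi|^k$. By (1.12), (2.2) holds with $S_h=2^k\Lambda_{2L}(h)$. Under the one-sided hypothesis, the same argument gives (2.2) for $\rho^-$.

*Step 2: proof of (2.2) in case* (b). We first show that
$$\Phi(L|f|)+\Psi(L|u|)\in L^1(\Omega)\quad\text{for every }L. \tag{2.3}$$
Write $f=f_1+f_2$, where $f_1$ is the truncation of $f$ at a high level. By (1.2) the level can be chosen so that $\|2Lf_2\|_M\le\delta_0$. Now $\Phi(L|f|)\le\Phi(2L|f_1|)+\Phi(2L|f_2|)$, and likewise for $\Psi$ and $u=Rf_1+Rf_2$. The functions $f_1$ and $Rf_1$ are bounded, so (2.3) follows from Lemma 1.2.

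Take $L,b$ from (G′). The Lagrange form of the remainder gives
$$|\rho(x,\xi_h)|\le2b|\xi_h|^k+2\varepsilon\big[\Lambda_{2L}(h)+\Gamma(h)\big],\qquad\Gamma(h)=|Rh|^kU(2L|u|)+|h|^kV(2L|f|).$$
By (2.3) we can choose $T$ so that the set $E=\{|u|+|f|>T\}$ satisfies
$$\int_E\big[\Phi(2L|f|)+\Psi(2L|u|)\big]dx\le1 .$$
Monotonicity gives $t^kV(a)\le\Phi(a)+\Phi(t)$ and $t^kU(a)\le\Psi(a)+\Psi(t)$.

Fix $\delta_1>0$ such that $\|h\|=\delta_1$ implies $\|h\|_M\le\delta_0$. For such $h$, Lemma 1.2 gives $\int_E\Gamma(h)\le1+C\delta_1^k$. By homogeneity, $\int_E\Gamma(h)\le C\|h\|^k$ for all $h\in X$, with $C$ independent of $\varepsilon$ and $L$. Outside $E$ the coefficients of $\Gamma$ are bounded, and we absorb them into $b$. Thus (2.2) holds with $S_h=2\Lambda_{2L}(h)+2\Gamma(h)\mathbf 1_E$.

*Step 3: the forms.* We check that $\Pi_x(\xi_h)$ is bounded in $L^1(\Omega)$ when $h$ ranges over a small ball of $X$. In case (a) this follows from (D). In case (b), Taylor's formula at $(y,z)=(0,0)$ gives, for some $b$ and $L$,
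$$|v(x,y,z)|\le b(1+|y|+|z|)^k+\Psi(L|y|)+\Phi(L|z|).$$
By (2.3) and Lemma 1.2, $v(x,u+Rh,f+h)$ is then bounded in $L^1$ on a small ball. So is $\rho(x,\xi_h)$, by (2.2), and hence so is their difference $\Pi_x(\xi_h)$.

Each homogeneous part of $\Pi_x(\xi_h)$ is a fixed linear combination of the values $\Pi_x(i\xi_h/k)$, $0\le i\le k$. Therefore $G(f)$ is finite and, by polarization, the forms (2.1) are well defined and bounded. With these forms, $r(h)=\int_\Omega\rho(x,\xi_h)\,dx$.

*Step 4: the remainder.* Let $h_j\ne0$ and $\|h_j\|_N\to0$. Then $\xi_{h_j}\to0$ in $L^1$. Put $q_j=|\rho(x,\xi_{h_j})|/|\xi_{h_j}|^k$, with $q_j=0$ where $\xi_{h_j}=0$. For almost all $x$ we have $\rho(x,\xi)=o(|\xi|^k)$, so $q_j\to0$ in measure. By (2.2), for large $j$,
$$\frac1{\|h_j\|^k}\int_\Omega|\rho(x,\xi_{h_j})|\,dx\le\int_\Omega\min\Big\{\frac{q_j}b,1\Big\}\,\frac{b|\xi_{h_j}|^k}{\|h_j\|^k}\,dx+C_0\varepsilon .$$
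In the last integral the first factor is bounded and tends to $0$ in measure, and the second is uniformly integrable. The integral therefore tends to $0$. Since $\varepsilon$ is arbitrary, $r(h_j)=o(\|h_j\|^k)$. The one-sided assertion follows in the same way, with $\rho^-$ in place of $|\rho|$. ∎

The next theorem shows that $V$ and (H) are exact, and that $U$ is exact when $N=M$.

**Theorem 2.2.** *Let $\varphi\in C^k(\mathbf R)$.*

(a) *Assume* (H) *and let $v=\varphi(z)$. Then $G$ is Taylor at $0$ if and only if* (G) *holds.*

(b) *If* (H) *fails, $v=\varphi(z)$ and $G$ is Taylor at $0$, then $\varphi$ is a polynomial of degree at most $k$.*

(c) *Assume* (H) *and $N=M$. Let $v=\varphi(y)$, where $\varphi$ is even and nondecreasing on $[0,\infty)$. Then $G$ is Taylor at $0$ if and only if* (G) *holds.*

*Proof.* Sufficiency follows from Theorem 2.1 and Lemma 1.3. Conversely, let $G$ be Taylor at $0$. Expanding $G(\theta h)$ in $\theta$ shows that, in bounded directions $h$, the forms must be those of (2.1). Fix $\varepsilon>0$ and take $\delta$ from the definition.

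(a), (b). Let $\rho$ be $\varphi$ minus its Taylor polynomial of degree $k$ at $0$. For $t\ne0$ and $s\ge s_0(\Omega)$ consider
$$h_i(x)=t\min\big\{1,\,(i+1-s|B_{|x|}|)_+\big\},\qquad i=1,2. \tag{2.4}$$
The gradient is at most $C|t|s^{1/n}$ and is supported in a set of measure $1/s$. Hence
$$\|h_i\|\le\frac{C|t|s^{1/n}}{M^{-1}(s)},\qquad\|h_i\|_N\le\frac{3|t|}{N^{-1}(s)},\qquad r(h_i)=\frac is\rho(t)+\frac1s\int_0^1\rho(\theta t)\,d\theta .$$
In particular $r(h_2)-r(h_1)=\rho(t)/s$, and so
$$|\rho(t)|\le C\varepsilon|t|^k\psi_1(s)\qquad\text{for all }s\ge\max\{s_0,N(3|t|/\delta)\}.$$

If (H) fails, then $\liminf_{s\to\infty}\psi_1(s)<\infty$. As $\varepsilon$ is arbitrary, $\rho\equiv0$, which is (b).

If (H) holds, choose $L>\max\{1,3/\delta\}$ with $N(L)\ge s_0$. Taking the infimum over $s$ gives $|\rho(t)|\le C\varepsilon|t|^kV(L|t|)$ for $|t|\ge1$. This is (G) with a constant weight.

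(c). In the bounded case (G) holds trivially, so let $\kappa$ be unbounded. For $s\ge\sigma_0^{-n}$ and $\sigma=s^{-1/n}$ we construct $H_s\in C_0^\infty(\Omega)$ with
$$\|H_s\|_M\le C_2,\qquad\|H_s\|\le C_2s^{1/n},\qquad H_s\ge M^{-1}(s)\ \text{ and }\ RH_s\ge\kappa(1/s)\ \text{ in }B_\sigma . \tag{2.5}$$
Choose $g$ realizing at least half of the supremum $\kappa(1/s)$. Let $H$ be the convolution of
$$g(|x|^n/\sigma_0^n)\mathbf 1_{B_{\sigma_0}}+M^{-1}(s)\mathbf 1_{B_{2\sigma}}$$
with a standard mollifier of radius $\sigma$. The displayed function is bounded in $L_M^*$ uniformly in $s$, so $H$ has the first three properties.

If $|x|<\sigma$ and $|e|<\sigma$, then $|x-x'-e|^n\le3^n\max\{|x'|^n/\sigma_0^n,\,1/s\}$. The lower bound in (1.3) thus gives, in $B_\sigma$,
$$RH\ge c\int_0^1\gamma(\max\{m,1/s\})\,g(m)\,dm\ge\tfrac c2\,\kappa(1/s).$$
A fixed multiple of $H$ satisfies (2.5).

We may assume that $\varphi\ge0$ and that $\varphi$ vanishes near $0$. Indeed, subtract $\varphi(0)$ and multiply by a smooth nondecreasing function of $|y|$ that is $0$ near $0$ and $1$ for $|y|\ge1$. This changes $\varphi$ by a bounded $C^k$ function, to which Theorem 2.1 applies. Now $r(h)=G(h)$ for bounded $h$.

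Choose $L>\max\{1,C_2/\delta\}$ with $\widehat M(L)\ge\sigma_0^{-n}$. Let $t\ge1$, $s\ge\widehat M(Lt)$ and $\theta=t/\kappa(1/s)$. Then $\theta\le1/L$, and
$$\varphi(t)|B_\sigma|\le G(\theta H_s)\le\varepsilon\,(C_2\theta s^{1/n})^k.$$
By (1.6),
$$\varphi(t)\le C\varepsilon t^ks^{1+k/n}\kappa(1/s)^{-k}\le C\varepsilon t^k\psi_3(s).$$
The infimum over $s$ gives $\varphi(t)\le C\varepsilon t^kU(Lt)$, and (G) follows. ∎

Under a mild regularity assumption on $M$, the condition takes a simple form and is exact jointly in the state and the control.

**Theorem 2.3.** *Let $N=M$, and let $M(t)/t^p$ be nondecreasing on $(0,\infty)$ for some $p>nk/(n+k)$. (For $k=1$ this always holds.) Suppose that $v$ satisfies* (D) *and that, for some $a,L>0$ and some admissible $b$,*
$$|v(x,y,z)|\le b(x)+a\big(\widehat M(L|y|)+M(L|z|)\big)^{1+k/n}. \tag{2.6}$$
*Then $G$ is Taylor at every bounded $f\in X$. If $v=v(y,z)\ge0$ is of class $C^k$ and is a nondecreasing function of $|y|$ and of $|z|$, then* (2.6) *is also necessary for this conclusion.*

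*Proof.* Put $\alpha=1+k/n-k/p>0$. For $d\ge1$ we have $M^{-1}(ds)\le d^{1/p}M^{-1}(s)$, whence $\psi_l(ds)\ge d^\alpha\psi_l(s)$. So (H) holds and $\omega_l=\psi_l$. By convexity of $M$ and (1.7),
$$V(dt)\ge d^\alpha V(t),\qquad U(dt)\ge d^\alpha U(t). \tag{2.7}$$
For large $t$ we have $\Phi(t)=M(t)^{1+k/n}$. In the unbounded case, (1.6) with $s=\widehat M(t)$ also gives $\Psi(t)\ge c\widehat M(t)^{1+k/n}$. Hence (2.6) implies the inequality in (G) for one value of $\varepsilon$. By (2.7), enlarging $L$ gives it for every $\varepsilon$, and Theorem 2.1 applies.

For the converse, let $G$ be Taylor at a bounded $f$. In bounded directions the forms are (2.1). By Lemma 1.3, it follows that $G(f+h)\le C(1+\|h\|^k)$ for bounded $h$ with $\|h\|_M$ small.

In the unbounded case take $f=0$ and $h=\theta H_s$, with $\theta>0$ small and fixed. By (2.5),
$$v\big(\theta\kappa(1/s),\theta M^{-1}(s)\big)\le Cs^{1+k/n}.$$
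The choice $s=\sigma_0^{-n}+\widehat M(|y|/\theta)+M(|z|/\theta)$ gives (2.6).

In the bounded case fix $T$. Take $f=Aw$, where $w\in C_0^\infty(\Omega)$ equals $T+1$ near $0$. Let $h=h_1$ be given by (2.4) with $t=\theta M^{-1}(s)$. For small fixed $\theta$ we have $|Rh|\le1$. Thus, for large $s$,
$$v\big(T,\theta M^{-1}(s)-\|f\|_\infty\big)\le Cs^{1+k/n}.$$
This gives (2.6) on the strip $|y|\le T$. ∎

We now turn to problem (1.5). Here we take $k=2$ and $X=W_0^{1,2}(\Omega)$, and (D) and admissibility refer to this choice. The N-function $N$ is arbitrary. Then $\psi_l(s)=s^{2l/n}$, and (2.7) holds with $\alpha=2/n$. So (G) amounts to the existence of $L$ and an admissible $b$ with
$$|v(x,y,z)|\le b(x)(1+|y|+|z|)^2+y^2\widehat N(L|y|)^{6/n}+z^2N(L|z|)^{2/n}. \tag{2.8}$$

**Theorem 2.4.** *Let all $v_i$ satisfy* (D). *Let* (2.8) *hold for $v_i^-$ when $0\le i\le s_1$, and for $v_i$ when $i>s_1$. Let $\widehat f$ be a bounded feasible control, and let $I$ consist of $0$ and the indices of the inequalities active at $\widehat f$.*

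*Suppose that $\mathcal L=\sum\lambda_iJ_i$, summed over $i\in I$ and $i>s_1$, satisfies*
$$\lambda_i\ge0\ \ (i\in I),\qquad c:=\sum\lambda_ic_i>0,\qquad\mathcal L^{(1)}(\widehat f)=0 .$$
*Suppose also that $\mathcal L^{(2)}(\widehat f)(h,h)>0$ for every nonzero $h$ in the cone*
$$\mathcal K=\{h\in W_0^{1,2}(\Omega):\ J_i^{(1)}(\widehat f)h\le0\ \ (i\in I),\quad J_i^{(1)}(\widehat f)h=0\ \ (i>s_1)\}.$$
*Then there are $\mu,\delta>0$ such that*
$$J_0(f)\ge J_0(\widehat f)+\mu\|f-\widehat f\|^2_{W^{1,2}}$$
*for all feasible $f$ with $\|f-\widehat f\|_N\le\delta$. In particular, $\widehat f$ is a strict local minimum for $\|\cdot\|_N$.*

*Proof.* Given Theorem 2.1, this is the classical argument for Legendre forms (see [3, 4]). If the conclusion fails, there are feasible controls $\widehat f+t_je_j$ with
$$t_j>0,\qquad\|e_j\|_{W^{1,2}}=1,\qquad\|t_je_j\|_N\to0,\qquad J_0(\widehat f+t_je_j)<J_0(\widehat f)+t_j^2/j .$$
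We may assume that $e_j\to e$ weakly in $W_0^{1,2}$ and strongly in $L^2$. By Theorem 2.1(a),
$$t_jJ_i^{(1)}(\widehat f)e_j+\tfrac12t_j^2J_i^{(2)}(\widehat f)(e_j,e_j)\le o(t_j^2)\qquad(i\in I), \tag{2.9}$$
and the same relation holds with equality for $i>s_1$.

Write $\mathcal L^{(2)}(\widehat f)(h,h)=2c\|h\|^2_{W^{1,2}}+Q(h)$. By (2.1), (D) and Vitali's theorem, $Q(e_j)\to Q(e)$. Adding the relations (2.9) with the weights $\lambda_i$, we get $2c+Q(e)\le0$. Hence $e\ne0$ and $\mathcal L^{(2)}(\widehat f)(e,e)\le0$.

Since $t_j\|e_j\|_{L^1}\to0$ and $e\ne0$, we have $t_j\to0$. Dividing (2.9) by $t_j$ and passing to the limit gives $e\in\mathcal K$. This contradicts the hypothesis. ∎

**Remark 1.** Theorem 2.1(a) contains Theorem 2.1 of [10]. Let $N=M$ and $M(t)\ge t^p$ for large $t$, with $p>n$. Then (H) holds for every $k$, and we are in the bounded case. Since $X\hookrightarrow L^\infty$, every control is bounded and every integrable $b\ge1$ is admissible. Moreover $\psi_1(s)\ge s$ for large $s$. For $|z|\ge1$ and large $L$ it follows that
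$$aM(z)\le\frac aL\,M(Lz)\le\frac aL\,|z|^kV(L|z|).$$
So the hypotheses of [10] imply (D) and (G) for $k=1,2$. The growth assumptions made there on the state variable and on the derivatives are not needed.

**Remark 2.** Let $M=N=|t|^p$ with $p>\max\{1,nk/(n+k)\}$. Then $\kappa(m)$ is the norm of $\gamma(\max\{\cdot,m\})$ in $L^{p'}(0,1)$, and Theorem 2.3 gives the following exact rates.

| Range of $p$ | Growth in the state | Growth in the control |
|---|---|---|
| $p<n/2$ | $\lvert y\rvert^{p(n+k)/(n-2p)}$ | $\lvert z\rvert^{p(1+k/n)}$ |
| $p=n/2$ | $\exp(L\lvert y\rvert^{n/(n-2)})$, any $L$ | $\lvert z\rvert^{p(1+k/n)}$ |
| $p>n/2$ | unrestricted | $\lvert z\rvert^{p(1+k/n)}$ |

**Remark 3.** The last term of (2.8) is also exact for local minimality. Let $\varphi\le0$ be of class $C^2$, with $\varphi(t)=o(t^2)$ at $0$. Consider $J_0(f)=\int_\Omega\varphi(f)\,dx+\|f\|^2_{W^{1,2}}$ on $W_0^{1,2}(\Omega)$. If (2.8) holds, then $0$ is a local minimum for $\|\cdot\|_N$, by Theorem 2.4.

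Conversely, let $0$ be such a minimum. Take $h_1$ from (2.4) with $|t|\ge1$, $s=N(L|t|)$ and $L$ large. Then
$$0\le J_0(h_1)\le\varphi(t)/s+Ct^2s^{2/n-1},$$
so $|\varphi(t)|\le Ct^2N(L|t|)^{2/n}$. This is (2.8), after enlarging $L$. For $N\ne M$, and in particular in (2.8) for general $N$, we do not claim that the term in the state is exact.

**Remark 4.** The optimality theorems of [10] rest on coercivity of $\mathcal L^{(2)}$ in the norm of $W^1_0L_M^*$ on a subspace of finite codimension. For $n\ge2$ and under the assumptions of [10], this cannot hold with a positive constant. Indeed, in that setting
$$|\mathcal L^{(2)}(h,h)|\le C\big(\|h\|_\infty^2+\|h\|^2_{W^{1,2}}\big).$$
A subspace of codimension $d$ contains a combination $h$ of $d+1$ disjoint copies of a fixed bump rescaled to radius $\sigma$, normalized by $\|h\|_\infty=1$. As $\sigma\to0$ the right-hand side stays bounded, whereas $\|\nabla h\|_M\ge c\sigma^{n/p-1}\to\infty$. This is why Theorem 2.4 measures growth in $W^{1,2}$. It applies to controls in $W_0^1L_M^*\cap W_0^{1,2}$ with the topology of [10] on taking $N=M$.

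## REFERENCES

[1] A. Addou, S. Lahrech, *Sufficient conditions for elliptic problem of optimal control in $\mathbf R^n$ in Orlicz Sobolev space*, Lobachevskii J. Math. **6** (2000), 19–32.

[2] D. Bakry, T. Coulhon, M. Ledoux, L. Saloff-Coste, *Sobolev inequalities in disguise*, Indiana Univ. Math. J. **44** (1995), 1033–1074.

[3] J. F. Bonnans, A. Shapiro, *Perturbation Analysis of Optimization Problems*, Springer, New York, 2000.

[4] E. Casas, F. Tröltzsch, *Second order analysis for optimal control problems: improving results expected from abstract theory*, SIAM J. Optim. **22** (2012), 261–279.

[5] A. Cianchi, *A sharp embedding theorem for Orlicz–Sobolev spaces*, Indiana Univ. Math. J. **45** (1996), 39–65.

[6] A. Cianchi, *Strong and weak type inequalities for some classical operators in Orlicz spaces*, J. London Math. Soc. **60** (1999), 187–202.

[7] A. Fiorenza, M. R. Formica, T. Roskovec, F. Soudský, *Gagliardo–Nirenberg inequality for rearrangement-invariant Banach function spaces*, arXiv:1812.04295.

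[8] M. A. Krasnoselskii, Ya. B. Rutickii, *Convex Functions and Orlicz Spaces*, Noordhoff, Groningen, 1961.

[9] Yu. P. Krasovskii, *Isolation of singularities of the Green's function*, Math. USSR-Izv. **1** (1967), 935–966.

[10] S. Lahrech, A. Addou, *Sufficient conditions for elliptic problem of optimal control in $\mathbf R^n$ in Orlicz Sobolev spaces*, Mat. Vesnik **53** (2001), 37–49.

[11] S. Lahrech, A. Addou, *Sufficient conditions for elliptic problem of optimal control in $\mathbf R^n$, where $n>2$*, Mat. Vesnik **55** (2003).

[12] K. Leśnik, T. Roskovec, F. Soudský, *Optimal Gagliardo–Nirenberg interpolation inequality for rearrangement invariant spaces*, arXiv:2112.11570.

[13] C. Miranda, *Partial Differential Equations of Elliptic Type*, 2nd ed., Springer, Berlin, 1970.

[14] R. O'Neil, *Convolution operators and $L(p,q)$ spaces*, Duke Math. J. **30** (1963), 129–142.

[15] M. F. Sukhinin, *Lower semi-Taylor mappings and sufficient conditions for an extremum*, Math. USSR Sbornik **73** (1992), 257–271.

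[16] A. Taheri, *Sufficiency theorems for local minimizers of the multiple integrals of the calculus of variations*, Proc. Roy. Soc. Edinburgh Sect. A **131** (2001), 155–184.

[17] A. Taheri, *Strong versus weak local minimizers for the perturbed Dirichlet functional*, Calc. Var. Partial Differential Equations **15** (2002), 215–235.
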